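# Structural Foundations for Distributional Parallel Trends: A Representation for the Logit and Lower Bounds for the Probit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional Difference-in-Differences imposes parallel trends on a link transformation of the untreated distribution function. The model of crime that Djuazon and Tsyawo offer in its support is shown by them to satisfy it when there is no group effect or no time effect. This paper asks how far that result can be improved when outcomes are driven by independent sequences of i.i.d. group and period shocks with unrestricted laws. The steady state of a sector-choice model with switching costs satisfies logit parallel trends. Conversely, every logit model with a common outcome range is a steady state of the underlying adjustment rule. Among real-analytic proper links, finite-state models can generate exactly the rational functions of an exponential, which excludes the probit. For models that draw a random number of shocks with super-exponential tails, the least possible order of the tail is determined for every such link. It follows that the original crime model, with bounded intensities, generically violates both probit and logit parallel trends once both effects are present. With a bounded index and effects of a fixed minimum size, the smallest worst-case violation of probit parallel trends with $K$ states is $K^{-\Theta(K)}$.

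## 1 Introduction

When the outcome of a policy evaluation is a count or has mass points, a convenient route to distribution and quantile treatment effects is to impose parallel trends on a transformation $\Phi^{-1}$ of the distribution function (DF). Djuazon and Tsyawo (2024), henceforth DT, develop identification and uniform inference along this route for proper links, meaning strictly increasing DFs on the real line. Wooldridge (2023) and Fernández-Val et al. (2026) use related restrictions. Different links give different counterfactuals, so the link is part of the identifying assumption.

Other Difference-in-Differences (DiD) assumptions follow from models that leave the laws of the unobservables free. Additive outcomes give parallel mean trends, and a monotone scalar unobservable gives changes-in-changes (Athey and Imbens, 2006). A proper link is instead usually justified by assuming that a latent error has DF $\Phi$. DT seek a deeper justification in a random utility model of crime. Their Proposition 1(b) verifies the assumption when untreated Poisson means are constant across groups or over time. In those two cases every link works, and a single difference already identifies the effect.

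The closest earlier result is Proposition 3.2 of Roth and Sant'Anna (2023). With two groups and two periods, the identity link holds exactly when outcomes are a fixed mixture of a group-specific and a period-specific draw. No comparable representation appears to be available for a proper link. Ghanem et al. (2022) and Marx et al. (2024) study which selection rules preserve parallel trends in means. Ahn and Kasahara (2026) show that link-based DiD can be biased when groups share Markov dynamics but start from different distributions.

This paper gives a construction and three lower bounds. Theorem 1 represents every logit model with a common outcome range, whether discrete, mixed or continuous, as the steady state of one adjustment rule. For real-analytic proper links, Theorem 2 bounds the number of shocks that a model must draw, and Theorem 3 classifies the links available with finitely many states. Both are sharp. Theorem 4 finds the best approximation errors for the probit and logit on a bounded index range, up to constants in the exponent.

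The proofs treat a structural model as a Bernoulli factory, that is, a rule that turns coins of unknown bias into a coin with a prescribed function of that bias (Keane and O'Brien, 1994). Nacu and Peres (2005) relate exponential tails to analyticity, and Mossel and Peres (2005) relate finite automata to rational functions. In that literature the target function is given. Here it is only known to have the form $\Phi(u(a)+v(b))$, so the bounds must hold for all $u$ and $v$. The algebraic part of Theorem 3 is a relative of the theorem of Elekes and Rónyai (2000) and is proved directly.

Section 2 sets out the framework and the logit representation. Section 3 gives the lower bounds for exact parallel trends, and Section 4 treats approximate parallel trends. Section 5 applies the bounds to DT's model, and Section 6 concludes. The theorems are proved in the Supplementary Material.

## 2 The Model

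### 2.1 Setup

There are finitely many groups $g$ and periods $t$. Let $F_{gt}$ be the DF of the *untreated potential outcome* in cell $(g,t)$.

**Assumption 1 (Link).** $\Phi$ is a real-analytic DF on $\mathbb R$ with $\phi:=\Phi'>0$.

Assumption 1 is maintained throughout. It covers the normal and Cauchy links, the Gumbel link $\exp(-e^{-x})$, and the logistic link $\Lambda(x):=e^x/(1+e^x)$.

Distributional parallel trends holds at a threshold $y$ with all $F_{gt}(y)\in(0,1)$ if
$$
\Phi^{-1}\big(F_{gt}(y)\big)=\alpha_g(y)+\gamma_t(y)\quad\text{for all }g,t. \tag{1}
$$
When a never-treated group is present, this is equivalent to DT's Assumption 1.

Outcomes are driven by rounds of shocks $(A_n,B_n)$, $n\ge1$, with values in arbitrary measurable spaces. The group shocks $A_n$ are i.i.d. with law $P$, the period shocks $B_n$ are i.i.d. with law $Q$, and the two sequences are independent. In cell $(g,t)$ the laws are $(P_g,Q_t)$. The rule that maps shocks into an outcome is the same in every cell. It may also use an independent auxiliary variable $\xi$ with a fixed law. Write $F(y;P,Q)$ for the resulting DF.

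**Definition 1 (Sampling Model).** The outcome is a function of $\xi$ and the first $N$ rounds, where $N$ is an almost surely finite stopping time for the information in $\xi$ and the shocks.

**Definition 2 ($K$-State Model).** A chain on $K$ states starts from a fixed law and moves in round $n$ according to a transition matrix $T(A_n,B_n)$. Each state has a fixed outcome distribution. $F(\cdot;P,Q)$ is the long-run average distribution of the outcome.

The chain may be reducible, so finitely many permanent types are allowed.

### 2.2 Objects of interest

A model **generates** $\Phi$ if (1) holds for every choice of $(P_g)$ and $(Q_t)$, at every threshold where it is defined. The constructions below have this property.

The lower bounds rule out a much weaker property. Fix a threshold $y$ and four laws $P^0,P^1,Q^0,Q^1$. Define the **response surface**
$$
f(a,b):=F\big(y;\,(1-a)P^0+aP^1,\ (1-b)Q^0+bQ^1\big),\qquad (a,b)\in(0,1)^2 .
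$$
Only surfaces with values in $(0,1)$ are considered. For groups with mixing weights $a,a'$ and periods with mixing weights $b,b'$, the violation of (1) is
$$
\kappa:=\Phi^{-1}f(a',b')-\Phi^{-1}f(a',b)-\Phi^{-1}f(a,b')+\Phi^{-1}f(a,b).
$$
It is also the error, on the link scale, of the counterfactual formula in DT's Theorem 1.

**Definition 3 (Support).** A response surface **supports** $\Phi$ if it depends on both $a$ and $b$, and $\kappa=0$ on a subset of $(0,1)^4$ of positive Lebesgue measure.

### 2.3 Representation

Let the shocks take values in $[-\infty,\infty]$, and write $P(y)$ and $Q(y)$ for their DFs. The **median rule** is
$$
Y_n=\operatorname{med}(Y_{n-1},A_n,B_n). \tag{2}
$$
The outcome stays where it is if it lies between the two shocks, and otherwise moves to the nearer one. Say that $P$ and $Q$ *overlap* if
$$
d(y):=P(y)Q(y)+(1-P(y))(1-Q(y))>0\quad\text{for all real }y .
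$$
This only excludes thresholds at which one DF is 0 and the other is 1.

**Theorem 1 (Logit Representation).**

*(a) If $P$ and $Q$ overlap, then from any initial value*
$$
\Pr(Y_n\le y)\longrightarrow F(y;P,Q)=P(y)Q(y)/d(y).
$$
*Wherever this limit lies in $(0,1)$, it satisfies $\Lambda^{-1}F=\Lambda^{-1}P+\Lambda^{-1}Q$.*

*(b) Conversely, let $(F_{gt})$ be DFs on $\mathbb R$ for which $I:=\{y:0<F_{gt}(y)<1\}$ is non-empty and the same in every cell. Suppose that (1) holds on $I$ with $\Phi=\Lambda$. Then there are laws $P_g$ and $Q_t$, overlapping for all $g,t$, such that $F_{gt}=F(\cdot;P_g,Q_t)$. For count outcomes, the shocks can be taken in $\{0,1,\dots,\infty\}$.*

The median rule is therefore to the logit what the Roth–Sant'Anna mixture is to the identity link. No shock is assumed to be logistic.

**Remark 1.** The representation assumes that each period contains enough rounds to reach the steady state. Panel data can check this. Suppose two surveys are separated by $n\ge1$ rounds with laws $(P,Q)$, and $P(y),Q(y)\in(0,1)$. The proof of part (a) gives
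$$
\frac{\Pr(Y_n\le y\mid Y_0>y)}{\Pr(Y_n>y\mid Y_0\le y)}=\frac{P(y)Q(y)}{(1-P(y))(1-Q(y))}.
$$
The steady-state odds are thus identified whatever the speed of adjustment, and can be compared with the cross-sectional odds.

### 2.4 Examples

**Example 1.** Choosing between $A_1$ and $B_1$ by a coin toss gives the identity link. Taking their maximum gives the link $e^x$. Each uses one round, and neither link is proper.

**Example 2.** Let the shocks be non-negative and let $N$ be Poisson with mean $\lambda$. Put $Y=\max_{n\le N}\min(A_n,B_n)$, with $Y=0$ if $N=0$. Then $F=\exp\{-\lambda(1-P)(1-Q)\}$ on $[0,\infty)$, so this model generates the Gumbel link.

**Example 3.** Let $Y=A_1+B_1+\xi$ with $\xi$ standard normal. Probit parallel trends holds when all $P_g$ and $Q_t$ are point masses. By Theorem 2 below, no response surface of this model supports the probit.

### 2.5 A Random Utility Model of Crime with Switching Costs

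As in DT, agents $i=1,2,\dots$ on a city block choose between a crime sector and a legal sector. Agents are ranked by their attachment to crime. In round $n$, local conditions offer a criminal opportunity to agents $i\le A_n$, and the labour market leaves agents $i\le B_n$ without legal work. Utilities are
$$
U^C_{in}=w^C\,\mathbb 1\{i\le A_n\}+\mathcal E^C_{in},\qquad U^L_{in}=w^L\,\mathbb 1\{i>B_n\}+\mathcal E^L_{in}.
$$
Changing sector costs $\chi$. Each agent maximises current utility net of this cost.

**Condition 1.** $|\mathcal E^C_{in}-\mathcal E^L_{in}|\le\sigma$ and $|w^C-w^L|+\sigma<\chi<\min(w^C,w^L)-\sigma$.

**Proposition 1.** *Suppose Condition 1 holds and the crime sector initially consists of the agents $i\le Y_0$. Then in round $n$ it consists of the agents $i\le Y_n$, where $Y_n$ follows (2).*

*Proof.* The difference $U^C_{in}-U^L_{in}$ exceeds $\chi$ if $i\le\min(A_n,B_n)$. It is below $-\chi$ if $i>\max(A_n,B_n)$, and it lies in $(-\chi,\chi)$ otherwise. By induction, agent $i$ is in the crime sector exactly when at least two of $i\le Y_{n-1}$, $i\le A_n$ and $i\le B_n$ hold. ∎

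Inaction regions of this kind are familiar from Thomas and Worrall (1988) and Dixit (1989). By Theorem 1, the steady-state number of offenders obeys logit parallel trends with both group and time effects. Every count model covered by Theorem 1(b) arises in this way.

## 3 Lower Bounds

### 3.1 Sampling models

Call $N$ **light-tailed** if $\mathbb E s^N<\infty$ for every $s>0$. Write $\operatorname{ord}H$ for the order of an entire function $H$. For light-tailed $N$, let $\operatorname{ord}N$ be the order of $s\mapsto\mathbb Es^N$, so that
$$
\operatorname{ord}N=\limsup_{n\to\infty}\frac{n\log n}{\log\big(1/\Pr(N=n)\big)} .
$$
A bounded $N$ has order 0 and a Poisson $N$ has order 1. A larger order means a heavier tail.

A **finite array** for $\Phi$ is a family $(F_{gt})$ with common support $y_1<\dots<y_{J+1}$ that satisfies (1) at $y_1,\dots,y_J$.

**Theorem 2 (Number of Shocks).** *Let Assumption 1 hold.*

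*(a) Suppose a response surface of a sampling model supports $\Phi$, and $N$ is light-tailed at $a=b=1/2$. Then there is an entire function $H$ with $\operatorname{ord}H\le\operatorname{ord}N$ such that*
$$
\Phi(x)=H(x)\qquad\text{or}\qquad\Phi(x)=H(e^{cx})\ \text{ for some real }c\neq0. \tag{3}
$$

*(b) Conversely, suppose (3) holds with $H$ entire. Then every finite array for $\Phi$ is produced by a sampling model that generates $\Phi$ and has a light-tailed $N$ with $\operatorname{ord}N=\operatorname{ord}H$.*

The bound can be evaluated for the usual links.

- **Every link** requires $\operatorname{ord}N\ge1/2$. Indeed $H$ is bounded on $(0,\infty)$, which the Phragmén–Lindelöf principle forbids for a non-constant function of smaller order. A bounded number of shocks therefore never suffices.
- **The Gumbel link** has least order 1. Any $H$ in (3) is transcendental with no zeros off the origin, so it has order at least 1. Example 2 attains this.
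- **The normal link** has least order 2. It has no complex period, so $H=\Phi$, which has order 2.
- **The logistic and Cauchy links** are not entire, so no light-tailed sampling model supports them.

### 3.2 Finite-state models

**Theorem 3 (Number of States).** *Let Assumption 1 hold.*

*(a) If a response surface of a $K$-state model supports $\Phi$, then $\Phi(x)=R(e^{cx})$ for some real $c\ne0$ and some rational function $R$ of degree at most $K-1$. If $K=2$, then $\Phi$ is logistic up to location and scale.*

*(b) Conversely, if $\Phi(x)=R(e^{cx})$ with $R$ rational and $c$ real, then every finite array for $\Phi$ is produced by a finite-state model that generates $\Phi$.*

A link of this form has an asymptotically exponential left tail. No finite-state model therefore supports the normal, Gumbel or Cauchy link, even at a single threshold. The median rule with binary shocks generates the logit with two states.

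**Remark 2.** For the probit, the obstruction extends to behaviour that responds to $(P,Q)$, provided that $f$ is continuous and semi-algebraic. A continuous semi-algebraic selection of equilibria of a finite game is one instance. Suppose such an $f$ depends on both arguments and $\kappa\equiv0$. Then $f=\Phi(x)$ with $x=u(a)+v(b)$. Semi-algebraic functions of one variable are piecewise analytic, so on some rectangle $u$ and $v$ are analytic with non-zero derivatives. There,
$$
f_b=v'(b)\phi(x)\qquad\text{and}\qquad f_{ab}/f_a=-v'(b)\,x .
$$
For fixed $b$, both $x$ and $\phi(x)$ are then semi-algebraic in $a$. This makes $e^{-x^2/2}$ semi-algebraic on an interval, which is false.

## 4 Approximate Parallel Trends

Exact parallel trends may be more than an application needs. Fix $0<\theta<L$. Call a response surface **admissible** if $|\Phi^{-1}f|\le L$ and there are $a_0,a_1,b_0,b_1$ with
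$$
|\Phi^{-1}f(a_1,b_0)-\Phi^{-1}f(a_0,b_0)|\ge\theta,\qquad |\Phi^{-1}f(a_0,b_1)-\Phi^{-1}f(a_0,b_0)|\ge\theta .
$$
The bound $L$ corresponds to DT's regularity condition (their Assumption 5). The two inequalities require a group effect and a time effect of size at least $\theta$.

Let $\varepsilon^{\rm state}_K$ be the infimum of $\sup|\kappa|$ over admissible surfaces of $K$-state models. Define $\varepsilon^{\rm draw}_K$ in the same way for sampling models with $N\le K$.

**Theorem 4 (Approximation Rates).** *There are $K_0,c,C>0$, depending only on $\theta$ and $L$, such that the following hold for $K\ge K_0$.*

*(a) For the normal link, both $\varepsilon^{\rm state}_K$ and $\varepsilon^{\rm draw}_K$ lie between $K^{-300K}$ and $K^{-K/3}$.*

*(b) For the logistic link, $\varepsilon^{\rm state}_K=0$ and $e^{-CK}\le\varepsilon^{\rm draw}_K\le e^{-cK}$.*

The constants are not optimised. The number of states needed to bring the probit violation below $\varepsilon$ is thus of exact order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. So the probit can be approximated very closely, although the model used to do so is built from the Taylor coefficients of $\Phi$. For the logit, the upper bound is obtained by stopping the median rule after $K$ rounds.

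## 5 Application to the Static Model of Crime

In DT's model, $M$ agents offend independently given common information $X$ about the block. To place it in the present framework, let $X$ consist of auxiliary noise and a fixed number $n_0$ of rounds of shocks. Let each agent's decision be any function of $X$, one further round of shocks, and independent noise. With $M$ finite, this is a sampling model with $N=n_0+M$.

In DT's rare-event limit, an agent with shocks $(A,B)$ offends with probability $\lambda(X,A,B)/M$ and $M\to\infty$. The count given $X$ is then Poisson with mean $\iint\lambda(X,\cdot,\cdot)\,dP\,dQ$.

**Corollary 1.** *Suppose that either (i) $M$ is finite and $\Phi$ satisfies Assumption 1, or (ii) the model is the Poisson limit with $\lambda\le\bar\lambda<\infty$, and $\Phi$ is normal, logistic or Cauchy. Then every response surface is free of $a$, is free of $b$, or has $\kappa\ne0$ almost everywhere.*

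*Proof.* In case (i), $\operatorname{ord}N=0$. In case (ii), draw a Poisson number of candidates with mean $\bar\lambda$, and let each offend with probability $\lambda/\bar\lambda$. Poisson thinning gives the required law, and $\operatorname{ord}N\le1$. Apply Theorem 2(a). ∎

The first two alternatives are the no-group-effect and no-time-effect cases of DT's Proposition 1(b). Within this model and for these links, that proposition cannot be extended to any positive-measure set of mixing weights on a surface with both effects. On such a surface the counterfactual formula is biased for almost all weights. With a second control group or pre-treatment period, DT's Kolmogorov–Smirnov test then rejects with probability tending to one, for almost all weights, under the conditions of their Theorem 4(c).

The bound on $\lambda$ cannot simply be dropped. With binary shocks and $\lambda=\xi AB$, where $\xi$ is a standard exponential block effect, the probability of no crime is $1/(1+ab)$. This surface supports the logit at $y=0$.

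In their study of the car-theft data of Di Tella and Schargrodsky (2004), DT prefer the probit and report the logit as a robustness check. Both raise the probability of a crime-free block by about 11 percentage points, so that finding is unaffected. Of the two specifications, it is the logit that has an exact finite-state foundation.

## 6 Conclusion

Logit distributional parallel trends need not rest on a logistic error. Under a common outcome range, it is equivalent to outcomes being steady states of the median rule with unrestricted shock laws. The probit has no finite-state foundation of this kind, and a sampling model for it needs a number of shocks with tails heavier than Poisson.

These results concern models with independent i.i.d. shocks and robustness to mixing their laws. They do not say that probit parallel trends fails in any given data set. Two questions remain open: the exact constant in Theorem 4(a), and whether DT's model with unbounded intensities can support the probit or logit at all thresholds at once.

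---

# Supplementary Material

## S.1 Proofs of results in the main text

### S.1.1 Proof of Theorem 1

**Part (a).** If both shocks are at most $y$, then $Y_n\le y$. If both exceed $y$, then $Y_n>y$. Otherwise $Y_n$ is on the same side of $y$ as $Y_{n-1}$. Suppressing $y$,
$$
\Pr(Y_n\le y\mid Y_0)=\big(1-(1-d)^n\big)\frac{PQ}{d}+(1-d)^n\,\mathbb 1\{Y_0\le y\}.
$$
The limit is $PQ/d$, whose odds are $PQ/\{(1-P)(1-Q)\}$. The display also gives Remark 1. At a single threshold, this is the calculation behind the two-coin algorithm (Gonçalves et al., 2017).

**Part (b).** The functions $\alpha_g$ and $\gamma_t$ in (1) need not be monotone, so the task is to replace them by monotone ones.

The set $I$ is an interval with endpoints $y_-<y_+$, and $y_+\notin I$. On $I$, each $x_{gt}:=\Lambda^{-1}F_{gt}$ is non-decreasing and right-continuous. Let $\mu$ be the sum of the Stieltjes measures $dx_{gt}$ on $(y_-,y_+)$, and let $m_{gt}:=dx_{gt}/d\mu\ge0$. Fix a group $g_0$ and a point $y_0\in I$. Define
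$$
\tilde\gamma_t(y):=x_{g_0t}(y_0)+\int_{(y_0,y]}\min_h m_{ht}\,d\mu ,
$$
where the integral means $-\int_{(y,y_0]}$ if $y<y_0$. Then
$$
x_{gt}(y)-\tilde\gamma_t(y)=x_{gt}(y_0)-x_{g_0t}(y_0)+\int_{(y_0,y]}\max_h\,(m_{gt}-m_{ht})\,d\mu .
$$
By (1), $x_{gt}-x_{ht}$ does not depend on $t$, and so neither does $m_{gt}-m_{ht}$, $\mu$-almost everywhere. The right-hand side is therefore a function $\tilde\alpha_g(y)$ free of $t$. Both integrands are non-negative, so $\tilde\alpha_g$ and $\tilde\gamma_t$ are non-decreasing and right-continuous.

Put $P_g:=\Lambda(\tilde\alpha_g)$ and $Q_t:=\Lambda(\tilde\gamma_t)$ on $I$. Set both equal to 0 for $y<y_-$ and to 1 for $y\ge y_+$. If $y_-$ is finite and not in $I$, define them there by right limits. These are DFs of laws on $[-\infty,\infty]$.

Overlap and the identity $F_{gt}=P_gQ_t/d$ are immediate except at such a point $y_-$. There $F_{gt}(y_-)=0$, so $\tilde\alpha_g+\tilde\gamma_t\to-\infty$ as $y\downarrow y_-$. Hence $P_g(y_-)Q_t(y_-)=0$ while both factors are below 1. Thus $d(y_-)>0$ and the identity holds there too.

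For counts, $\mu$ is carried by the integers and the finite endpoints of $I$ are non-negative integers. The laws are then carried by $\{0,1,\dots,\infty\}$. ∎

### S.1.2 A simulation building block

The next lemma combines standard devices: unbiased estimation of polynomials, a random index for a power series (compare Mendo, 2019), and rejection sampling (compare Mossel and Peres, 2005).

**Lemma S.1.** *Let $X_1,X_2,\dots$ be i.i.d. on a finite set $\mathcal X\subset\mathbb R^J$ with convex hull $\mathcal C$. Suppose $0<H(x_1)<\dots<H(x_J)<1$ for all $x\in\mathcal C$. In each case below there is a rule, not depending on the law of $X_1$, whose outcome in $\{y_1,\dots,y_{J+1}\}$ satisfies $\Pr(Y\le y_j)=H(\mathbb EX_{1j})$ for $j\le J$.*

*(a) If $H$ is entire with real coefficients, the rule reads $X_1,\dots,X_N$. Here $N$ is light-tailed, independent of the $X_n$, and has $\operatorname{ord}N=\operatorname{ord}H$.*

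*(b) If $H$ is a real rational function without poles on $(0,\infty)$, and $\mathcal C\subset(0,\infty)^J$, the rule is an absorbing finite-state chain that reads one $X_n$ per round.*

**Proof.** Let $p$ be a polynomial and $m\ge\deg p$. Replace each monomial $x_{j_1}\cdots x_{j_l}$ by the average of $X_{i_1j_1}\cdots X_{i_lj_l}$ over distinct indices $i_1,\dots,i_l\le m$. Call the result $\hat p$. The fraction of index tuples with a repetition is $O(1/m)$. With $\bar X\in\mathcal C$ the mean of $X_1,\dots,X_m$, it follows that
$$
\mathbb E\hat p=p(\mathbb EX_1),\qquad|\hat p-p(\bar X)|\le C_p/m . \tag{S.1}
$$

*Part (a).* Let $6\eta>0$ be the smallest gap between consecutive terms of $0,H(x_1),\dots,H(x_J),1$ over $\mathcal C$. Let $r\ge1$ bound all coordinates on $\mathcal C$ in absolute value, and write $H(z)=\sum h_nz^n$.

Choose $k\ge1$ with $\sum_{n>k}|h_n|r^n\le\eta$, and put $p_j(x):=\sum_{n\le k}h_nx_j^n$. Choose $m\ge k$ so that the errors in (S.1) for these polynomials are at most $\eta$. Draw an independent $\nu$ with $\Pr(\nu=n)=|h_n|r^n/\eta$ for $n>k$, and $\nu=0$ otherwise. Set
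$$
\hat F_j:=\hat p_j+\mathbb 1\{\nu>0\}\,\eta\,\operatorname{sgn}(h_\nu)\prod_{i\le\nu}\frac{X_{ij}}r .
$$
Then $\mathbb E\hat F_j=H(\mathbb EX_{1j})$ and $|\hat F_j-H(\bar X_j)|\le3\eta$. Hence $0\le\hat F_1\le\dots\le\hat F_J\le1$, and $Y$ can be drawn from this DF.

The rule reads $N=\max(m,\nu)$ observations. For $n>m$, $\Pr(N=n)=|h_n|r^n/\eta$. So $N$ is light-tailed and has the order of $H$.

*Part (b).* Write $H=p/q$ with $q>0$ on $(0,\infty)$. Let $\pi_1(x),\dots,\pi_{J+1}(x)$ be the consecutive gaps of $0,H(x_1),\dots,H(x_J),1$. The functions $w_j(x):=c_0\,\pi_j(x)\prod_{i\le J}q(x_i)$ are polynomials. For small $c_0>0$ they are positive on $\mathcal C$ and sum to at most $1/2$. By (S.1), for large $m$ the $\hat w_j$ are positive and sum to less than 1.

The chain stores a block of $m$ observations. It is then absorbed at $y_j$ with probability $\hat w_j$, and otherwise erases the block and starts again. It has finitely many states. It is eventually absorbed at $y_j$ with probability $\mathbb E\hat w_j/\sum_i\mathbb E\hat w_i=\pi_j(\mathbb EX_1)$. ∎

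### S.1.3 Proof of Theorem 2

**Part (a).**

*Step 1: the surface is entire.* The density of $(1-a)P^0+aP^1$ with respect to $(P^0+P^1)/2$ is $1+(2a-1)\ell_1$ for a function with $|\ell_1|\le1$. Define $\ell_2$ likewise for the period shocks. With expectations taken at $a=b=1/2$,
$$
f(a,b)=\sum_n\mathbb E\Big[\mathbb 1\{Y\le y,N=n\}\prod_{i\le n}\big(1+(2a-1)\ell_1(A_i)\big)\big(1+(2b-1)\ell_2(B_i)\big)\Big].
$$
The $n$th term is a polynomial of degree at most $n$ in each variable. Since $N$ is light-tailed, the series converges locally uniformly on $\mathbb C^2$, and
$$
|f(a,b)|\le\mathbb E\big[\{(1+|2a-1|)(1+|2b-1|)\}^N\big]. \tag{S.2}
$$

In particular $\kappa$ is real-analytic on $(0,1)^4$. It vanishes on a set of positive measure, so it vanishes identically. Thus
$$
f(a,b)=\Phi\big(u(a)+v(b)\big) \tag{S.3}
$$
with $u$ and $v$ real-analytic and non-constant.

Choose $a_0,b_0$ with $u'(a_0)v'(b_0)\ne0$, and normalise $v(b_0)=0$. Let $b(\delta)$ be the local inverse of $v$, holomorphic near a closed disc $|\delta|\le\delta_0$. Expand
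$$
G(a,\delta):=f(a,b(\delta))=\sum_kg_k(a)\delta^k .
$$
Each $g_k$ is entire. Cauchy's estimate gives $|g_k|\le C_S\delta_0^{-k}$ on $|a-a_0|\le S$, for every $S$. Near $(a_0,0)$ one has $G(a,\delta)=\Phi(u(a)+\delta)$. Hence $g_k(a)=\Phi^{(k)}(u(a))/k!$ on a small complex disc $D$ around $a_0$.

*Step 2: $\Phi$ is entire.* Suppose the Taylor series of $\Phi$ at $x_0:=u(a_0)$ has finite radius $r$. Move from $x_0$ a short distance towards a singular point on the circle of convergence, to a point $x_1=u(a_1)$ with $a_1\in D$. The radius of convergence at $x_1$ is $r_1=r-|x_1-x_0|$.

Fix $r_2\in(r_1,r)$. For small $s\in(0,|a_1-a_0|)$, Cauchy's estimate gives $|g_k|\le Cr_2^{-k}$ on $|a-a_0|=s$. Hadamard's three-circles theorem yields
$$
\frac1{r_1}=\limsup_k|g_k(a_1)|^{1/k}\le r_2^{-(1-\vartheta)}\delta_0^{-\vartheta},\qquad\vartheta=\frac{\log(|a_1-a_0|/s)}{\log(S/s)} .
$$
Letting $S\to\infty$ gives $r_1\ge r_2$, a contradiction.

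*Step 3: $g_0=H\circ U$ with $H$ as in (3) and $U$ entire.* The derivative $u'=g_0'/g_1$ extends to a meromorphic function on $\mathbb C$. Let $\Sigma$ be its set of poles. If $\Sigma$ is empty, take $H=\Phi$ and $U=u$. Assume from now on that it is not.

The function $u$ continues along every path in $\mathbb C\setminus\Sigma$, and the identity $G(a,\delta)=\Phi(u(a)+\delta)$ persists. Two branches of $u$ therefore differ by a period of $\Phi$.

Suppose $\Phi$ had no non-zero period. Then $u$ would be single-valued, with a pole at each point of $\Sigma$. Since $g_0=\Phi\circ u$ is bounded near that point, $\Phi$ would be bounded near infinity and hence constant. So $\Phi$ has a non-zero period.

If $\omega$ is a period, then so is $\bar\omega$, because $\Phi$ is real on $\mathbb R$. The real period $\omega+\bar\omega$ vanishes because $\Phi$ is strictly increasing. The periods thus form a group $(2\pi i/c)\mathbb Z$ with $c$ real. Therefore $\Phi(x)=H(e^{cx})$ with $H$ holomorphic on $\mathbb C\setminus\{0\}$. The function $U:=e^{cu}$ is single-valued on $\mathbb C\setminus\Sigma$, and $g_0=H\circ U$.

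At a point of $\Sigma$, $U'/U$ has a pole. So $U$ has a zero, a pole or an essential singularity there, while $H\circ U$ stays bounded. An essential singularity would make $H$ bounded everywhere, by the Casorati–Weierstrass theorem. A zero makes $H$ bounded near 0, and a pole makes it bounded near $\infty$.

As $H$ is not constant, either all points of $\Sigma$ are zeros or all are poles. In the second case replace $c$, $U$ and $H(w)$ by $-c$, $1/U$ and $H(1/w)$. Both $U$ and $H$ are then entire.

*Step 4: orders.* Since $g_0=f(\cdot,b_0)$, (S.2) gives $\operatorname{ord}g_0\le\operatorname{ord}N$, which may be assumed finite. Pólya (1926) proved that if a composition $H\circ U$ of non-constant entire functions has finite order, then $U$ is a polynomial or $H$ has order zero. In either case $\operatorname{ord}H\le\operatorname{ord}g_0$.

**Part (b).** Let $A_n$ range over the groups and $B_n$ over the periods. In the first case of (3), put $X_{nj}:=\alpha_{A_n}(y_j)+\gamma_{B_n}(y_j)$. In the second case, put $X_{nj}:=\exp\{c\alpha_{A_n}(y_j)+c\gamma_{B_n}(y_j)\}$.

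All these vectors are strictly monotone in $j$ in the same direction, and so are their convex combinations. Lemma S.1(a) therefore applies. By the independence of $A_n$ and $B_n$, the resulting $\Phi^{-1}F(y_j;P,Q)$ equals
$$
\mathbb E\alpha_{A_1}(y_j)+\mathbb E\gamma_{B_1}(y_j)\qquad\text{or}\qquad c^{-1}\log\mathbb Ee^{c\alpha_{A_1}(y_j)}+c^{-1}\log\mathbb Ee^{c\gamma_{B_1}(y_j)} . \tag{S.4}
$$
This is additive in $P$ and $Q$, so the model generates $\Phi$. Point masses at $g$ and $t$ return $F_{gt}$. ∎

### S.1.4 Proof of Theorem 3

**Part (a).**

*Step 1: the surface is rational.* Let $\bar T(a,b):=\mathbb E\,T(A_1,B_1)$ and $\Delta:=\mathrm{Id}-\bar T$. The entries are affine in $a$ and in $b$ separately. The set of positive entries of $\bar T$ is the same throughout $(0,1)^2$. Hence so is the number $r\ge1$ of recurrent classes, which is the algebraic multiplicity of the eigenvalue 0 of $\Delta$.

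The Cesàro limit of the powers of $\bar T$ equals the Abel limit
$$
\lim_{s\downarrow0}\frac{s\,\operatorname{adj}(s\,\mathrm{Id}+\Delta)}{\det(s\,\mathrm{Id}+\Delta)} .
$$
This is the coefficient of $s^{r-1}$ in the adjugate, divided by the non-zero coefficient of $s^r$ in the determinant. Both coefficients have degree $K-r$ in the entries of $\Delta$. So $f$ is rational, has no poles on $(0,1)^2$, and has degree at most $K-1$ in $a$. As before, (S.3) follows.

*Step 2: translations act by Möbius maps.* Use $x=u(a)$ as a local coordinate near $a_0$. For small real $\delta$, the translate $\Phi_\delta(x):=\Phi(x+\delta)$ equals $f(a,b(\delta))$. It is thus a non-constant element of the field $\mathbb C(a)$, and $[\mathbb C(a):\mathbb C(\Phi_\delta)]\le K-1$.

For an open interval $I$ of such $\delta$, let $\mathbb K_I$ be the subfield generated over $\mathbb C$ by $\{\Phi_\delta:\delta\in I\}$. Choose $I$ to maximise the integer $[\mathbb C(a):\mathbb K_I]$. Every open subinterval of $I$ then generates the same field $\mathbb K$. By Lüroth's theorem, $\mathbb K=\mathbb C(w)$ for some $w$.

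As functions of $x$, the elements of $\mathbb K$ are quotients of analytic functions on $\mathbb R$, so they can be translated. Let $I'$ be the middle third of $I$. Translation by a small $h$ maps $\mathbb K_{I'}$ isomorphically onto $\mathbb K_{I'+h}$, and both fields equal $\mathbb K$. Hence $w(x+h)$ is a Möbius function of $w(x)$.

The Schwarzian derivative of $w$ is therefore invariant under small translations, so it equals a constant $-c^2/2$ with $c\in\mathbb C$. It follows that $w$ is a Möbius function of $x$ if $c=0$, and of $e^{cx}$ otherwise.

*Step 3: the form of $\Phi$.* For $\delta\in I$, $\Phi_\delta$ is a rational function of $w$ of degree $[\mathbb K:\mathbb C(\Phi_\delta)]\le K-1$. Thus $\Phi(x)=R(x)$ or $\Phi(x)=R(e^{cx})$ with $\deg R\le K-1$. By analyticity this holds on all of $\mathbb R$.

A rational function cannot have different finite limits at $\pm\infty$, so the second form applies. As in the proof of Theorem 2, the period $2\pi i/c$ is purely imaginary, so $c$ is real.

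One may take $c>0$, and then $R(0)=0$ and $R(\infty)=1$. If $K=2$, this forces $R(w)=w/(w+k)$ with $k>0$, which gives a logistic DF.

**Part (b).** The function $R$ is real and bounded on $(0,\infty)$. Use the second construction in the proof of Theorem 2(b), with $H=R$ and Lemma S.1(b). The conclusion follows from (S.4). ∎

### S.1.5 An approximation building block

The lower bound for the probit rests on the fact that a rationally parametrised curve cannot follow the graph of the exponential too closely.

**Lemma S.2.** *Let $Z$ and $W$ be real rational functions of degree at most $n$, without poles on a compact interval $I$. Suppose $W>0$ on $I$ and $Z(I)$ has length at least $\ell\in(0,1]$. Then*
$$
\eta:=\max_I|\log W-Z|\ \ge\ C^{-n}n^{-24n},
$$
*where $C$ depends only on $\ell$.*

**Proof.** Below, $C$ may change from line to line. Put
$$
E:=\frac{W'}{WZ'}-1 .
$$
This is a rational function of degree at most $4n$. It is the derivative of $\log W-Z$ with respect to $Z$.

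Let $\Pi(e,z)=\sum_{k\le n}\pi_k(z)e^k$ be the homogeneous resultant that eliminates $a$ from $E(a)=e$ and $Z(a)=z$. It is a non-zero polynomial with $\deg\pi_k\le4n$. It vanishes exactly when these two equations have a common solution on the Riemann sphere. Normalise its largest coefficient to have modulus 1.

*Step 1: $\pi_0$ is small.* The function $Z$ has fewer than $2n$ critical points. So on some subinterval of $I$, with no critical point in its interior, $Z$ traverses an interval of length $\ell/(2n)$. After shifting $Z$ and rescaling $W$, that interval is $[0,\ell/(2n)]$.

Cut it into $8n+1$ pieces of length $\lambda:=\ell/\{2n(8n+1)\}$. The mean value theorem on alternate pieces gives $4n+1$ points $a_j$ with $|E(a_j)|\le2\eta/\lambda$. Their images $z_j:=Z(a_j)\in[0,1]$ are at least $\lambda$ apart.

One may assume $2\eta/\lambda\le1$, since otherwise the lemma holds. From $\Pi(E(a_j),z_j)=0$ it follows that $|\pi_0(z_j)|\le n(4n+1)\cdot2\eta/\lambda$. Let $\rho:=40n^2$. Lagrange interpolation gives
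$$
\max_{|z|\le\rho}|\pi_0(z)|\le n(4n+1)^2\,\frac{2\eta}\lambda\Big(\frac{\rho+1}\lambda\Big)^{4n}\le C^nn^{16n}\eta . \tag{S.5}
$$

*Step 2: $E$ is rarely small above the imaginary axis.* Discard the finitely many real $\tau$ for which $i\tau$ is a critical value of $Z$, equals $Z(\infty)$, or is the image under $Z$ of a zero or pole of $W$. For the remaining $\tau$, the solutions of $Z(a)=i\tau$ form finitely many disjoint smooth arcs parametrised by $\tau$. Along them,
$$
\frac{d}{d\tau}\arg W=\operatorname{Re}(1+E).
$$
Let $\Gamma$ be the part of these arcs on which $|E|<1/2$, and let $\mathcal B$ be the corresponding set of $\tau$. On $\Gamma$ the derivative above exceeds $1/2$. The change-of-variables formula gives
$$
\tfrac12\operatorname{Leb}(\mathcal B)\le\int_\Gamma|d\arg W|=\int_0^\pi\#\{a\in\Gamma:\arg W(a)\equiv\vartheta \bmod \pi\}\,d\vartheta .
$$

Write $Z=p/q$ and $W=r/s$ in lowest terms. Each point counted is a common zero of $\operatorname{Re}(p\bar q)$ and $\operatorname{Im}(e^{-i\vartheta}r\bar s)$. These are real polynomials of degree at most $2n$ in $(\operatorname{Re}a,\operatorname{Im}a)$. The zero is non-degenerate, because $Z'\ne0$ there and $\arg W$ has non-zero derivative along the arc. By Bézout's theorem there are at most $4n^2$ such zeros. Therefore $\operatorname{Leb}(\mathcal B)\le8\pi n^2<26n^2$.

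*Step 3: all coefficients are small.* The retained $\tau\in[0,\rho]\setminus\mathcal B$ have measure above $14n^2>8n$. So $4n+1$ of them can be chosen at mutual distance at least 1.

At each chosen $\tau$, every root of $\Pi(\cdot,i\tau)$ has modulus at least $1/2$. Writing $\Pi(e,i\tau)=\pi_0(i\tau)\prod_l(1-e/e_l)$, with at most $n$ factors, shows that $|\pi_k(i\tau)|\le3^n|\pi_0(i\tau)|$ for every $k$.

The Lagrange basis polynomials for these nodes have coefficients of modulus at most $(1+\rho)^{4n}\le C^nn^{8n}$. By (S.5), every coefficient of $\Pi$ has modulus at most $C^nn^{24n}\eta$. One of them has modulus 1. ∎

### S.1.6 Proof of Theorem 4

Constants depend only on $\theta$ and $L$. For the lower bounds, let $f$ be admissible with $\sup|\kappa|\le\varepsilon$, where $\varepsilon>0$ may be assumed small. Put
$$
x(a):=\Phi^{-1}f(a,b_0),\qquad\delta(b):=\Phi^{-1}f(a_0,b)-\Phi^{-1}f(a_0,b_0).
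$$
Both links have $\phi\le1$, so
$$
|f(a,b)-\Phi(x(a)+\delta(b))|\le\varepsilon . \tag{S.6}
$$
By continuity, $x$ covers an interval of length $\theta$ between $a_0$ and $a_1$, and $\delta$ covers $[0,\theta]$ or $[-\theta,0]$.

**Part (a), lower bound.** In either class of models, $f(\cdot,b)$ is rational of degree at most $K$. This follows from Step 1 of the proofs of Theorems 2 and 3.

Take $h=\pm\varepsilon^{1/4}$, with the sign of $\delta(b_1)$. For $j=0,1,2$, let $f_j:=f(\cdot,b)$ at a point with $\delta(b)=jh$. Put $z(a):=x(a)+h$. Taylor's theorem and (S.6) give, uniformly in $a$,
$$
D_1:=\frac{f_2-f_0}{2h}=\phi(z)+O(\sqrt\varepsilon),\qquad D_2:=\frac{f_2-2f_1+f_0}{h^2}=-z\phi(z)+O(\sqrt\varepsilon).
$$
Define $W:=\sqrt{2\pi}\,D_1$ and $Z:=-\tfrac12(D_2/D_1)^2$. Putting $f_0,f_1,f_2$ over a common denominator shows that both have degree at most $6K$.

Since $|z|\le L+1$, $\phi(z)$ is bounded away from zero. Hence $\log W$ and $Z$ both equal $-z^2/2+O(\sqrt\varepsilon)$. Between $a_0$ and $a_1$, the function $z^2/2$ varies by at least $\theta^2/8$. Lemma S.2, with $n=6K$ and $\ell=\min(1,\theta^2/9)$, gives
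$$
\sqrt\varepsilon\ge C^{-K}K^{-144K}.
$$
Thus $\varepsilon\ge K^{-300K}$ for large $K$.

**Part (a), upper bound.** Fix $L'\in(\theta,L)$. Let the shocks be binary, with means $a$ and $b$. In each round a fair coin selects $A_n$ or $B_n$; call the result $V_n$. Put $X_n:=L'(2V_n-1)$, which has mean $L'(a+b-1)$.

Lemma S.1(a), with $J=1$ and $H=\Phi$, gives a model with surface $\Phi(L'(a+b-1))$ and $\operatorname{ord}N=2$. Hence $\Pr(N>n)\le n^{-n/2+o(n)}$.

Let $n=K-1$, and return a fixed outcome whenever $N>n$. The resulting model reads at most $n$ rounds, and its surface changes by at most $\Pr(N>n)$. The function $\Phi^{-1}$ is Lipschitz on $[\Phi(-L),\Phi(L)]$. So for large $K$ the new surface is admissible and has $\sup|\kappa|\le K^{-K/3}$.

The count $S=V_1+\dots+V_n$ is sufficient for $(a,b)$ in the sample $V_1,\dots,V_n$. The new surface therefore equals $\mathbb E\,r(S)$ for a fixed function $r$ with values in $[0,1]$.

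Now keep an urn of $n$ binary tokens, and in each round replace a uniformly chosen token by the new $V$. The number of ones is an irreducible $K$-state chain. Its stationary law is $\mathrm{Binomial}(n,(a+b)/2)$, which is the law of $S$. Letting state $k$ yield $Y\le y$ with probability $r(k)$ gives the same surface.

**Part (b), upper bounds.** Use the median rule with binary shocks and the threshold $y=0$. Choose $P^0(0)=Q^0(0)=\Lambda(-L'/2)$ and $P^1(0)=Q^1(0)=\Lambda(L'/2)$. By Theorem 1(a), this two-state model has an admissible surface with $\kappa\equiv0$. Unused states can be added, so $\varepsilon^{\rm state}_K=0$.

Stopping after $K$ rounds changes the surface by at most $(1-d)^K$, and $d\ge\Lambda(-L'/2)^2$ on the whole square. Hence $\varepsilon^{\rm draw}_K\le e^{-cK}$ for large $K$.

**Part (b), lower bound.** If $N\le K$, then $f(\cdot,b)$ is a polynomial of degree at most $K$. Let $m=K+1$. Choose $m+1$ values of $a$ whose indices $x_0,\dots,x_m$ are equally spaced at distance $\theta/m$. Choose $m+1$ values of $b$ whose $\delta_0,\dots,\delta_m$ are spaced in the same way. The matrix of the corresponding values of $f$ has rank at most $m$, so it is singular.

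By (S.6), it is entrywise within $\varepsilon$ of the matrix with entries
$$
\Lambda(x_i+\delta_j)=\frac{s_i}{s_i+t_j},\qquad s_i:=e^{x_i},\quad t_j:=e^{-\delta_j}.
$$
The inverse of the Cauchy matrix $[1/(s_i+t_j)]$ has entries of modulus
$$
\frac{\prod_k(s_i+t_k)(s_k+t_j)}{(s_i+t_j)\prod_{k\ne i}|s_i-s_k|\prod_{k\ne j}|t_j-t_k|}.
$$
All $s_i$ and $t_j$ lie in $[e^{-2L},e^{2L}]$. Moreover,
$$
\prod_{k\ne i}|s_i-s_k|\ge(e^{-2L}\theta/m)^m\,i!\,(m-i)!\ge\big(e^{-2L}\theta/(2e)\big)^m,
$$
and the same bound holds for the $t_j$. So the inverse of $[\Lambda(x_i+\delta_j)]$ has entries at most $C^m$ in modulus.

A singular matrix can lie within $\varepsilon$ of $[\Lambda(x_i+\delta_j)]$, entrywise, only if $(m+1)^2C^m\varepsilon\ge1$. Hence $\varepsilon\ge e^{-CK}$ after enlarging $C$. ∎
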